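\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\fopt}{f_{\mathrm{opt}}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{Tr}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\sffamily The $mt^2$ Law: How Far Subsampling and\\ Early Stopping Can Go Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling and early stopping both lower the cost of kernel regression. Their
combination, NYTRO, uses $m$ columns of the kernel matrix and $t$ iterations to
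match Tikhonov regularization with parameter of order $1/m+1/t$, up to a
logarithm. We ask what the best combination of the two ideas can achieve. We
consider all randomized adaptive algorithms that multiply the kernel matrix by
$m$ vectors in $t$ rounds, and prove that the smallest parameter they can match
in the worst case is of order $1/(mt^2)$. The result has no logarithmic factors,
extends to general bounds on the effective dimension, and is attained by early
stopping with a Nystr\"om preconditioner. The lower bound holds because, on a
Wishart matrix, a whole batch of products is worth about as much as a single
product, even when a constant fraction of the matrix is read.
\end{abstract}

\section{Introduction}

On large datasets the kernel matrix cannot be stored, and each pass over it is
expensive. A learning algorithm must then decide how much to extract from the
matrix and how often to return to it. Both amounts should be as small as the
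statistical accuracy of the problem permits.

Early stopping extracts little and returns often. Each iteration uses one
matrix-vector product, and the number of iterations acts as the inverse of a
regularization parameter \citep{yao,raskutti}. Nystr\"om subsampling makes the
opposite choice, reading many columns at once and never returning
\citep{williams,bach}.

\citet{nytro} combined the two in NYTRO, which runs gradient descent on the span
of the sampled columns. They proved that its risk is within a constant factor of
that of Tikhonov regularization, for every target. They also compared the costs
of several algorithms in terms of the dimension and signal-to-noise ratio of the
problem. These are upper bounds for particular methods, and they leave open how
much better another combination could be.

In this paper we answer this question up to absolute constants, in the model
where the kernel matrix is accessed through products.
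Section~\ref{sect:setting} recalls the setting and the known bounds.
Section~\ref{sect:main} gives the main result, a lower bound for all algorithms
using $m$ products in $t$ rounds, together with an algorithm that attains it.
Section~\ref{sect:discussion} describes the resulting regimes. The proofs are in
the appendix.

\section{Learning and Regularization under a Budget}\label{sect:setting}

We first fix the statistical setting and the benchmark. We then review what is
known about the cost of reaching it.

\subsection{The Learning Problem}

We work in fixed design. The inputs $x_1,\dots,x_n$ are given and
$y=\mu+\epsilon\in\R^n$, where the $\epsilon_i$ are i.i.d.\ with mean zero and
variance $\sigma^2$. Let $k$ be a kernel with reproducing kernel Hilbert space
$\hh$ and kernel matrix $K$, normalized so that $K_{ii}\le1$. Write $L=K/n$, and
let $P$ be the orthogonal projection on the range of $K$. The excess risk of
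$f=\sum_i\alpha_ik(x_i,\cdot)$ is
\[
R(f)=\tfrac1n\nor{K\alpha-P\mu}^2 .
\]
It vanishes at the function $\fopt$ with coefficients $K^\dag\mu$. We have
$\nor{\fopt}_\hh^2=\mu^\top K^\dag\mu$, and the signal-to-noise ratio is
$\SNR=\nor{\fopt}_\hh^2/\sigma^2$. Every positive semidefinite matrix is a
kernel matrix for the linear kernel, so a \emph{problem} is specified by $K$,
$\mu$ and the noise law. The letters $c,C$ denote positive absolute constants
that may change from line to line.

\subsection{Tikhonov Regularization as a Benchmark}

The effective dimension $\deff(s)=\tr(L(L+sI)^{-1})$ satisfies
\[
\deff(s)\le\min\{\operatorname{rank}K,\ \tr(L)/s\}\le1/s .
\]
It is nonincreasing in $s$, while $s\,\deff(s)$ is nondecreasing. Kernel
regularized least squares (KRLS) is the function $\bar f_\la$ with coefficients
$(K+\la nI)^{-1}y$. Its risk splits into variance and bias,
\begin{equation}\label{eq:krls}
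\E R(\bar f_\la)=\frac{\sigma^2}{n}\nor{L(L+\la I)^{-1}}_F^2
+\frac{\la^2}{n}\nor{(L+\la I)^{-1}P\mu}^2 .
\end{equation}
Diagonalizing $L$ gives
\begin{align}
\E R(\bar f_\la)&\le\frac{\sigma^2\deff(\la)}{n}
+\min\Big\{\la\nor{\fopt}_\hh^2,\ \frac{\la^2}{n}\nor{L^\dag\mu}^2\Big\},
\label{eq:krls-bound}\\
\E R(\bar f_{\la'})&\le(\la'/\la)^2\,\E R(\bar f_\la)\qquad\text{for }\la'\ge\la .
\label{eq:krls-shift}
\end{align}
The reference accuracy in \citet[Theorem~2]{nytro} is $\sigma^2\deff(\la^*)/n$,
which KRLS reaches at $\la^*=1/(n\,\SNR)$.

\subsection{Known Upper and Lower Bounds}

\paragraph{Early Stopping and Subsampling}
After $t\ge2$ steps of unit size, NYTRO has at most $16$ times the risk of
Tikhonov regularization on the same columns with $\la=1/t$
\citep[Theorem~5]{nytro}. The latter matches KRLS when the number of uniformly
sampled columns is of order $\tilde d(\la)\log(n/\la)$ \citep{bach}, where
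\[
\tilde d(\la)=n\max_i\big(L(L+\la I)^{-1}\big)_{ii}\in[\deff(\la),1/\la].
\]
In the worst case these guarantees ask for both $m$ and $t$ to be at least of
order $1/\la$. FALKON \citep{falkon} needs far fewer iterations, on a similar
number of columns. A different line of work uses a small low rank approximation
to precondition iterations on the full matrix \citep{ma,frangella}.

\paragraph{Lower Bounds}
\citet{cesa} and \citet{fernandez} bound the number of \emph{entries} of $K$
that must be read. This says nothing about early stopping, which reads all of
them at each step. For matrix-vector products, the classical bounds of
\citet{nemirovsky} concern deterministic algorithms. \citet{braverman} treated
randomized algorithms, by showing that a Wishart matrix leaves a Wishart Schur
complement after adaptive queries. This fact is also our starting point. Bounds
that account for eigenvalue decay, up to logarithms, are given by \citet{liu}
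and \citet{dlnr}. \citet{chewi} reduce adaptive algorithms to block Krylov
methods when the dimension exceeds the square of the number of products.
Recently, \citet{dem} obtained the optimal dependence on condition number and
accuracy for general linear systems.

These results count products and do not separate them from rounds. For $m$
products they lead to the scale $1/m^3$, however few rounds are used. Lower
bounds on rounds are known for other tasks, such as low rank recovery
\citep{kacham}. To reach the scale $1/(mt^2)$ under the constraint $\tr L\le1$,
we use a matrix of rank $O(m)$. We must therefore bound the number of rounds of
an algorithm that sees a constant fraction of the matrix. To our knowledge, no
such bound was available.

\section{Optimal Algorithms and Main Results}\label{sect:main}

We define the class of algorithms and single out one of its members. We then
show that no other member is better by more than a constant factor.

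\subsection{The Algorithms}

\begin{definition}
Let $1\le t\le m$. An \emph{$(m,t)$-algorithm} receives $y$ and works in $t$
rounds. In each round it chooses a batch of vectors $v\in\R^n$ and receives the
products $Kv$. A batch may depend on $y$, on earlier answers and on internal
randomness. At most $m$ vectors are used in total. The output is the coefficient
vector of a function $\hat f$.
\end{definition}

All other computations are free and exact. The choices are measurable maps,
which we extend arbitrarily, within the budget, to answers that come from no
kernel matrix. Early stopping is a $(t,t)$-algorithm and KRLS is an
$(n,1)$-algorithm. A column is a product with a coordinate vector, so NYTRO with
uniform sampling is an $(m,1)$-algorithm. Its iterations use only the stored
columns and are not charged.

To define the optimal algorithm, let $\Omega$ be a matrix with $n$ rows and put
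\begin{equation}\label{eq:Z}
Z=K\Omega(\Omega^\top K\Omega)^\dag\Omega^\top K,\qquad M=Z/n+\eta I,\qquad\eta>0 .
\end{equation}
Then $0\preceq Z\preceq K$. When $\Omega$ selects columns, $Z$ is the usual
Nystr\"om approximation. Define polynomials $\varphi_t$ and $\psi_t$, of degrees
$t-1$ and $t$, by
\[
\varphi_t(\sin^2\theta)=\Big(\frac{\sin t\theta}{t\sin\theta}\Big)^2,\qquad
\psi_t(u)=\frac{1-(1-u)^2\varphi_t(u)}{u}.
\]
The estimator $\hat f_{Z,\eta,t}$ has coefficients
\begin{equation}\label{eq:alg}
\hat\alpha=\tfrac1n\,\psi_t(M^{-1}L)\,M^{-1}y .
\end{equation}
It uses one round to obtain $K\Omega$, followed by $t$ single products. The
preconditioner is of the type studied by \citet{frangella}, and such polynomials
are classical in accelerated iterative regularization \citep[Chapter~6]{engl}.
There is no penalty, and $t$ controls the regularization.

\subsection{Error Analysis}

Our main result is the following lower bound.

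\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le t\le m$, $n\ge80m$, $a\in(0,1]$ and $B>0$. Fix any noise law and put
$\la_0=a/(mt^2)$. For every $(m,t)$-algorithm there are a kernel matrix $K$ of
rank $80m$, with all diagonal entries equal to $a$, and a vector $\mu$ in its
range such that
\[
\nor{\fopt}_\hh\le B,\qquad\frac1n\nor{L^\dag\mu}^2\le\frac{CB^2}{\la_0},\qquad
\E R(\hat f)\ge c\,\la_0B^2 .
\]
Moreover $\tilde d(\la)\le160m$ for all $\la>0$.
\end{theorem}

The diagonal is constant, so the bound also covers methods that read it for
free, such as pivoted Cholesky preconditioners. The next result gives the
matching guarantee. Like Theorem~5 of \citet{nytro}, it holds for every target.

\begin{theorem}[Preconditioned early stopping and KRLS]\label{thm:upper}
Fix $0\preceq Z\preceq K$, $\eta>0$ and $t\ge1$. If $\nor{K-Z}\le n\eta$, then
\[
\E R(\hat f_{Z,\eta,t})\le36\;\E R(\bar f_{\eta/t^2}).
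\]
Otherwise the same holds with $36$ replaced by
$36\,\big(4\nor{K-Z}/(n\eta)\big)^{2t+4}$.
\end{theorem}

Together, the two theorems determine the best constant in any comparison with
KRLS. Call $\DD:(0,\infty)\to(0,\infty)$ a \emph{profile} if $\DD(s)$ is
nonincreasing and $s\DD(s)$ is nondecreasing and at most $1$. The effective
dimension of any nonzero kernel matrix is a profile. Let
\[
\omega(x)=\inf\{s>0:\DD(s)\le x\}.
\]
Let $c_{m,t}(\la,\DD)$ be the infimum of the numbers $\gamma\ge1$ with the
following property: for each $n$, some $(m,t)$-algorithm satisfies
$\E R(\hat f)\le\gamma\,\E R(\bar f_\la)$ on all problems of size $n$ with
$\deff\le\DD$.

\begin{theorem}[The $mt^2$ law]\label{thm:law}
For every profile $\DD$, every $\la>0$ and all $1\le t\le m$,
\[
c\Big(1+\frac{\omega(80m)}{\la t^2}\Big)^2\le c_{m,t}(\la,\DD)\le
C\Big(1+\frac{\omega(m/96)}{\la t^2}\Big)^2 .
\]
In particular, over all kernels with $K_{ii}\le1$, that is for $\DD(s)=1/s$, the
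optimal constant is of order
\[
\Big(1+\frac1{\la\,m\,t^2}\Big)^2 .
\]
\end{theorem}

Thus KRLS can be matched on all problems exactly when $mt^2\gtrsim1/\la$. Under
the capacity condition $\deff(s)\le s^{-\beta}$, with $0<\beta\le1$, the
condition becomes $m^{1/\beta}t^2\gtrsim1/\la$, with constants depending on
$\beta$. We next express the result through dimension and signal-to-noise ratio.

\begin{corollary}\label{cor:snr}
Fix $\sigma,\SNR>0$ and $1\le d\le n$, and let $\la^*=1/(n\,\SNR)$. Consider the
problems with noise variance $\sigma^2$, $\nor{\fopt}_\hh^2\le\sigma^2\SNR$ and
$\deff(\la^*)\le d$.
\begin{enumerate}
\item If $m\ge96d$ or $mt^2\ge n\,\SNR/d$, then some $(m,t)$-algorithm has
$\E R(\hat f)\le C\sigma^2d/n$ on all of them.
\item If $m\le d/160$, then every $(m,t)$-algorithm has, on one of them,
\[
\E R(\hat f)\ge c\;\frac{n\,\SNR}{d\,mt^2}\cdot\frac{\sigma^2d}{n}.
\]
\end{enumerate}
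Both statements remain true with $\tilde d(\la^*)$ in place of $\deff(\la^*)$.
\end{corollary}

Theorem~\ref{thm:lower} uses the requirement that the output be a kernel
expansion. The next result shows that estimating the fitted values alone is
essentially as hard.

\begin{theorem}[Arbitrary outputs]\label{thm:denoise}
Let $1\le t\le m$, $n\ge640m$ and $B,\sigma>0$. Consider an $(m,t)$-algorithm
that outputs an arbitrary vector $\hat\mu\in\R^n$. There is a problem with
$\operatorname{rank}K\le40m$, $\mu=P\mu$, $\nor{\fopt}_\hh\le B$ and Gaussian
noise of variance at most $\sigma^2$ on which
\[
\frac1n\E\nor{\hat\mu-\mu}^2\ge c\min\Big\{\sigma^2,\ \frac{B^2}{(m+\log n)\,t^2}\Big\}.
\]
\end{theorem}

The term $\sigma^2$ is unavoidable here, since one may output $\hat\mu=y$.
Finally, the same argument applies to solving a linear system to high precision.
Write $\nor{x}_A^2=x^\top Ax$.

\begin{theorem}[Linear systems]\label{thm:systems}
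Let $D\ge40$, $\kappa\ge5\cdot10^4$ and $0<\varepsilon\le1/500$, and fix a unit
vector $b\in\R^D$. Suppose that a randomized algorithm uses at most $D/5$
products in $t$ rounds. Suppose also that, for each positive definite
$A\in\R^{D\times D}$ with condition number at most $\kappa$, its output
satisfies $\nor{\hat x-A^{-1}b}_A\le\varepsilon\nor{A^{-1}b}_A$ with probability
at least $1/2$. Then
\[
t\ge\tfrac1{128}\min\{\sqrt\kappa,D\}\,\log(1/\varepsilon).
\]
\end{theorem}

With $D$ products one round is enough. With $D/5$ products, the number of rounds
is already of the order required by conjugate gradients. It also follows that
every algorithm needs $c\min\{D,\sqrt\kappa\log(1/\varepsilon)\}$ products,
which conjugate gradients match in all three parameters.

\subsection{Discussion}\label{sect:discussion}

The comparison in \citet[Section~3.3]{nytro} tells which of four given
algorithms is cheapest at each dimension and signal-to-noise ratio.
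Corollary~\ref{cor:snr} tells what any algorithm needs in order to reach the
accuracy $\sigma^2d/n$. Up to constants there are three regimes:
\[
\begin{cases}
m\gtrsim d&\implies\text{one round suffices},\\[1mm]
(n\,\SNR/d)^{1/3}\lesssim m\ll d&\implies t\asymp1+\sqrt{n\,\SNR/(dm)}\text{ is optimal},\\[1mm]
m\ll\min\{d,(n\,\SNR/d)^{1/3}\}&\implies\text{no number of rounds suffices}.
\end{cases}
\]

At one end are the one-round methods. For them, Theorem~\ref{thm:lower}
and~\eqref{eq:krls-bound} show that matching $\bar f_\la$ on all problems with
$\tilde d(\la)\le d\le1/\la$ requires $m\gtrsim d$. The subsampling level of
NYTRO can therefore be improved by at most its logarithm, even with dense
sketches that depend on the labels.

At the other end are the methods with one product per round. The stopping time
$t^*=n\,\SNR$ used by \citet{nytro} can be lowered to order
\[
1+\min\{d,(n\,\SNR/d)^{1/3}\}\le1+(n\,\SNR)^{1/4},
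\]
and no further. Between the two ends, halving the number of rounds costs four
times as many products. For example, when $\SNR=1$ and $d=\sqrt n$, the accuracy
$\sigma^2/\sqrt n$ requires $mt^2\gtrsim\sqrt n$. The optimal pairs $(m,t)$ then
run from $(\sqrt n,1)$ to $(n^{1/6},n^{1/6})$.

\begin{remark}[Columns, time and memory]
The upper bound in Theorem~\ref{thm:law} uses a Gaussian $\Omega$. Column
subsampling loses a logarithm. Indeed, for $\eta\le1$ and $\delta<1/8$, a
uniform sample of $O(\eta^{-1}\log(1/(\eta\delta)))$ columns gives
$\nor{K-Z}\le n\eta$ with probability $1-\delta$ \citep[Theorem~3, with all
leverage scores bounded by $1/(n\eta)$]{musco}. Theorem~\ref{thm:upper} applies
on that event. With $m$ columns, \eqref{eq:alg} takes $O(nm)$ memory and
$O(nm^2+tn^2)$ time. Our lower bounds concern products and rounds. They are not
lower bounds on arithmetic operations or on bits of memory.
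\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Angles et~al.(2015)]{nytro} T.~Angles, R.~Camoriano, A.~Rudi and L.~Rosasco. NYTRO: When subsampling meets early stopping. arXiv:1510.05684, 2015.
\bibitem[Bach(2013)]{bach} F.~Bach. Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}, 2013.
\bibitem[Braverman et~al.(2020)]{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Cesa-Bianchi et~al.(2015)]{cesa} N.~Cesa-Bianchi, Y.~Mansour and O.~Shamir. On the complexity of learning with kernels. \emph{COLT}, 2015.
\bibitem[Chewi et~al.(2023)]{chewi} S.~Chewi, J.~de~Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem[Davidson and Szarek(2001)]{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
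\bibitem[Derezi\'nski et~al.(2024)]{dlnr} M.~Derezi\'nski, D.~LeJeune, D.~Needell and E.~Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv preprint, 2024.
\bibitem[Derezi\'nski et~al.(2026)]{dem} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Engl et~al.(1996)]{engl} H.~Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem[Fernandez et~al.(2019)]{fernandez} M.~Fernandez, D.~Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. \emph{ICML}, 2019.
\bibitem[Frangella et~al.(2023)]{frangella} Z.~Frangella, J.~Tropp and M.~Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
\bibitem[Halko et~al.(2011)]{hmt} N.~Halko, P.-G. Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
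\bibitem[Kacham and Woodruff(2023)]{kacham} P.~Kacham and D.~Woodruff. Lower bounds on adaptive sensing for matrix recovery. \emph{NeurIPS}, 2023.
\bibitem[Liu et~al.(2023)]{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
\bibitem[Ma and Belkin(2017)]{ma} S.~Ma and M.~Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. \emph{NIPS}, 2017.
\bibitem[Muirhead(1982)]{muirhead} R.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[Musco and Musco(2017)]{musco} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NIPS}, 2017.
\bibitem[Nemirovsky(1992)]{nemirovsky} A.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem[Paquette and Trogdon(2023)]{paquette} E.~Paquette and T.~Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. \emph{Comm. Pure Appl. Math.}, 76, 2023.
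\bibitem[Raskutti et~al.(2014)]{raskutti} G.~Raskutti, M.~Wainwright and B.~Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{JMLR}, 15, 2014.
\bibitem[Rudi et~al.(2017)]{falkon} A.~Rudi, L.~Carratino and L.~Rosasco. FALKON: An optimal large scale kernel method. \emph{NIPS}, 2017.
\bibitem[Williams and Seeger(2000)]{williams} C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2000.
\bibitem[Yao et~al.(2007)]{yao} Y.~Yao, L.~Rosasco and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.}, 26, 2007.
\end{thebibliography}

\appendix

\section{Proofs}

The results on Gaussian matrices used below are in Appendix~\ref{sect:useful}.
The central one is Proposition~\ref{prop:rounds}. The definition of $\varphi_t$
gives
\begin{equation}\label{eq:fejer}
\varphi_t(0)=1,\qquad0\le\varphi_t(u)\le1,\qquad u\varphi_t(u)\le t^{-2}
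\qquad(0\le u\le1).
\end{equation}
In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:denoise} we take $D=40m$,
$p=\lfloor10m/t\rfloor$ and $\delta=p/D$. Since $t\le m$,
\begin{equation}\label{eq:delta}
10\le p\le D/4,\qquad\frac1{5t}\le\delta\le\frac1{4t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The Problem.}
Let $A$ and $b$ be as in Proposition~\ref{prop:tasks}(a). Split the $n$ points
into $2D$ groups with sizes between $n/(4D)$ and $n/D$. Let
$J\in\{0,1\}^{n\times2D}$ be the membership matrix, so that
$J^\top J\succeq\frac n{4D}I$. Put
\[
\tilde A=\begin{pmatrix}I&I-A\\I-A&I\end{pmatrix},\quad
\tilde b=\begin{pmatrix}b\\-b\end{pmatrix},\quad
K=aJ\tilde AJ^\top,\quad\mu=hJ\tilde b,\quad h^2=\frac{a\delta B^2}{300}.
\]
Call $A$ \emph{admissible} if its spectrum lies in $[\delta^2/720,1]$ and
$b^\top A^{-1}b\le150/\delta$. The matrix $\tilde A$ acts as $A$ on the vectors
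$(v,-v)$ and as $2I-A$ on the vectors $(v,v)$. For admissible $A$, the matrix
$K$ is therefore positive semidefinite, with diagonal $a$ and the same range as
$J$. It has rank $2D=80m$, and $\tilde d(\la)\le n\max_iP_{ii}\le4D$.

\textbf{Bounds on the Target.}
The vector $g=(nh/a)J(J^\top J)^{-1}\tilde A^{-1}\tilde b$ solves $Lg=\mu$ and
lies in the range of $L$. For admissible $A$ this gives
\begin{align*}
\nor{\fopt}_\hh^2&=\frac{\mu^\top g}{n}=\frac{2h^2}a\,b^\top A^{-1}b\le B^2,\\
\frac{\nor{L^\dag\mu}^2}n&\le\frac{8Dh^2}{a^2}\nor{A^{-1}b}^2
\le\frac{CDh^2}{a^2\delta^3}\le\frac{CB^2}{\la_0}.
\end{align*}

\textbf{Bound on the Risk.}
The labels are independent of $A$, and one product with $K$ can be computed from
two simultaneous products with $A$. The learning algorithm is thus a randomized
algorithm using $2m\le D/5$ products with $A$ in $t$ rounds. From its output
$\alpha$, define $w=(w_1,w_2)=aJ^\top\alpha/h$ and $\hat x=(w_1-w_2)/2$. The two
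halves of $\tilde Aw-\tilde b$ differ by $2(A\hat x-b)$, so
\[
R(\hat f)=\frac{h^2}n\nor{J(\tilde Aw-\tilde b)}^2\ge\frac{h^2}{2D}\nor{A\hat x-b}^2 .
\]
We have $4\delta(t+1)\le2$. By Proposition~\ref{prop:tasks}(a), with probability
at least $3/4$ the matrix $A$ is admissible and
\[
\nor{A\hat x-b}^2\ge\frac{\delta^2}{720}\nor{\hat x-A^{-1}b}_A^2\ge\frac{e^{-2}\delta}{720}.
\]
Hence
$\E[R(\hat f)\mathbf 1\{A\text{ admissible}\}]\ge ca\delta^2B^2/D\ge c\la_0B^2$.
Some admissible $A$ has conditional expected risk at least this large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\la=\eta/t^2$ and $x=\max\{1,\nor{K-Z}/(n\eta)\}$. Put $\xi=1$ if $x=1$,
and $\xi=(4x)^{t+2}$ otherwise. We prove the bound with factor $36\xi^2$.

\textbf{Rewriting of the Estimator.}
Let $T=M^{-1/2}LM^{-1/2}$. Its spectrum lies in $[0,x]$, because $L\preceq xM$.
The fitted values are $Qy$, where
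\[
Q=LX,\qquad X=M^{-1/2}\psi_t(T)M^{-1/2}.
\]
If $Lz=0$, then $Zz=0$ and $Mz=\eta z$, so $Qz=0$. Thus $Q=QP$ and
\[
\E R(\hat f_{Z,\eta,t})=\frac{\sigma^2}n\nor Q_F^2+\frac1n\nor{(I-Q)P\mu}^2 .
\]
Let $F=M^{1/2}(I-T)=(M-L)M^{-1/2}$. Since $\nor{M-L}\le x\eta$ and
$M\succeq\eta I$, we have $\nor F\le x\sqrt\eta$. The identity
$I-Q=M^{1/2}(I-T)^2\varphi_t(T)M^{-1/2}$ gives
\[
I-Q=F\,(I-T)\varphi_t(T)\,M^{-1/2},\qquad(I-Q)L=F\,T\varphi_t(T)\,F^\top .
\]

\textbf{Bounds on the Polynomials.}
The polynomial $(1-u)^2\varphi_t(u)$ has degree $t+1$ and maps $[0,1]$ into
$[0,1]$. By the Markov brothers' inequality its derivative is at most $(t+1)^2$
in modulus on $[0,1]$, so $|\psi_t|\le4t^2$ there. Using~\eqref{eq:fejer}, the
three polynomials
\[
(1-u)\varphi_t(u),\qquad t^2u\varphi_t(u),\qquad\psi_t(u)/(4t^2)
\]
have degree $t$ and modulus at most $1$ on $[0,1]$. By the extremal property of
Chebyshev polynomials, they have modulus at most $(4x)^t$ on $[0,x]$. Therefore
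\[
\nor{I-Q}\le\xi,\qquad\nor{(I-Q)L}\le\xi\la,\qquad\nor X\le4\xi/\la .
\]

\textbf{Bias and Variance.}
We obtain $\nor{(I-Q)(L+\la I)}\le2\xi\la$ and
$\nor{(L+\la I)X}\le\nor Q+\la\nor X\le6\xi$. Hence
\[
\nor{(I-Q)P\mu}\le2\xi\la\nor{(L+\la I)^{-1}P\mu},\qquad
\nor Q_F\le6\xi\nor{L(L+\la I)^{-1}}_F .
\]
Comparing with~\eqref{eq:krls} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Lower Bound.}
Since $c_{m,t}\ge1$, we may assume $\omega(80m)>0$. Take $0<s_0<\omega(80m)$, so
that $\DD(s_0)>80m$, and put $a=80ms_0\le s_0\DD(s_0)\le1$. The matrix of
Theorem~\ref{thm:lower} has $\deff(s)\le\min\{80m,a/s\}$. This is at most
$\DD(s)$ for $s\le s_0$ because $\DD$ is nonincreasing, and for $s\ge s_0$
because $s\DD(s)$ is nondecreasing. Here $\la_0=80s_0/t^2$, and
by~\eqref{eq:krls-bound}
\[
\frac{\E R(\hat f)}{\E R(\bar f_\la)}\ge\frac{c\la_0B^2}{\sigma^2+C\la^2B^2/\la_0}.
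\]
Letting $B\to\infty$ and $s_0\to\omega(80m)$ gives
$c_{m,t}\ge c\,(\omega(80m)/(\la t^2))^2$. Together with $c_{m,t}\ge1$, this is
the claim.

\textbf{Upper Bound for $m\ge48$ and $t\ge2$.}
Take $s>\omega(m/96)$, so that $\deff(s)\le m/96$. Let $j=\lfloor m/4\rfloor$,
and form $Z$ from a standard Gaussian $\Omega$ with $2j$ columns. Then $j\ge12$
and $j\ge2\deff(s)$, so Proposition~\ref{prop:sketch} applies. With its constant
$C_0$, put
\[
\tau=\min\{t-1,\lfloor m/16\rfloor-2\},\qquad\eta=\max\{4C_0s,\la\tau^2\}.
\]
We have $\tau\ge\max\{1,t/64\}$ and $2\tau+4\le j/2$. The estimator
$\hat f_{Z,\eta,\tau}$ uses $2j+\tau\le m$ products in $\tau+1\le t$ rounds, and
$\E(4\nor{K-Z}/(n\eta))^{2\tau+4}\le1$. Theorem~\ref{thm:upper}
and~\eqref{eq:krls-shift} give
\[
\E R(\hat f_{Z,\eta,\tau})\le72\,\E R(\bar f_{\eta/\tau^2})
\le C\Big(1+\frac s{\la t^2}\Big)^2\E R(\bar f_\la).
\]

\textbf{Upper Bound in the Remaining Cases.}
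Take $s$ as above. If $m\ge48$ and $t=1$, use the same $Z$. If $m<48$, then
$\deff(s)<1/2$ forces $\nor L\le s$, and we use $Z=0$. In both cases $t<48$ and
$\E\nor{K-Z}^2\le Cn^2s^2$. Output coefficients with fitted values
$Z(Z+\la nI)^{-1}y$. By~\eqref{eq:Z}, they can be computed from $\Omega$ and
$K\Omega$.

We now argue as in \citet{bach}. The variance is at most that of KRLS, since the
ordered eigenvalues of $Z$ are at most those of $K$. The bias is at most that of
KRLS multiplied by
\[
\nor{(Z/n+\la I)^{-1}(L+\la I)}^2\le\big(1+\nor{K-Z}/(n\la)\big)^2 .
\]
The expectation of this factor is at most $C(1+s/(\la t^2))^2$. In all cases,
letting $s\to\omega(m/96)$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:snr}]
By~\eqref{eq:krls-bound}, $\E R(\bar f_\la)\le2\sigma^2d/n$ for every
$\la\in[\la^*,d\la^*]$. If $mt^2\ge n\,\SNR/d$, apply Theorem~\ref{thm:law} with
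$\DD(s)=1/s$ and $\la=d\la^*$. If $m\ge96d$, apply it with $\la=\la^*$ and
\[
\DD(s)=\min\{1/s,\ d\max(1,\la^*/s)\}.
\]
This profile dominates $\deff$ and has $\omega(m/96)\le\la^*$. The second
statement is Theorem~\ref{thm:lower} with $a=1$ and $B^2=\sigma^2\SNR$. The last
claim follows from $\deff\le\tilde d$ and the bound on $\tilde d$ in that
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
\textbf{The Problem.}
Let $A,b,z$ be as in Proposition~\ref{prop:tasks}(b), and let $P_A$ be the
projection on the range of $A$. Let $\Phi$ be an independent $n\times D$
standard Gaussian matrix. Put
\[
H=\big(\sqrt D+1+\sqrt{2\log(100n)}\big)^2,\qquad
h^2=\min\Big\{\frac{\sigma^2t}3,\frac{B^2}{750Ht}\Big\},
\]
\[
K=\Phi A\Phi^\top/H,\qquad y=h\Phi b,\qquad\mu=h\Phi P_Ab,\qquad\epsilon=h\Phi z .
\]
Given $A$, the matrices $\Phi P_A$ and $\Phi(I-P_A)$ are independent. So,
conditionally on $(A,\Phi P_A)$, the pair $(K,\mu)$ is fixed and
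$\epsilon\sim\mathcal N(0,h^2\nor z^2I_n)$. This is a fixed design problem with
Gaussian noise. Write $K=UU^\top$ with $U=\Phi A^{1/2}/\sqrt H$. Then
$\mu=U\big(h\sqrt H(A^\dag)^{1/2}b\big)$. Hence $\mu=P\mu$ and
$\nor{\fopt}_\hh^2\le Hh^2\,b^\top A^\dag b$.

\textbf{Bound on the Risk.}
Conditionally on $\Phi$, the learning algorithm is a randomized algorithm using
$m$ products with $A$ in $t$ rounds. Let $\hat x=b-\Phi^\dag\hat\mu/h$, so that
$\hat x-z=\Phi^\dag(\mu-\hat\mu)/h$. We have $n\ge16D\ge640$. By
Proposition~\ref{prop:gauss}(ii), with probability at least $0.98$ all rows of
$\Phi$ have squared norm at most $H$ and $\nor{\Phi^\dag}\le2/\sqrt n$. Combine
this with Proposition~\ref{prop:tasks}(b) and~\eqref{eq:delta}. With probability
at least $1/2$,
\[
\max_iK_{ii}\le1,\qquad\nor{\fopt}_\hh\le B,\qquad h^2\nor z^2\le\sigma^2,\qquad
\frac{\nor{\hat\mu-\mu}^2}n\ge\frac{h^2}4\nor{\hat x-z}^2\ge\frac{ch^2}t .
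\]
The first three conditions depend only on $(A,\Phi P_A)$. Some value of this
pair therefore satisfies them and has conditional expected error at least
$ch^2/(2t)$. Finally, $H\le C(m+\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:systems}]
Let $p=\max\{5,\lceil D\sqrt{720/\kappa}\,\rceil\}$ and $\delta=p/D$. Then
$p\le D/4$, $720/\delta^2\le\kappa$ and $\delta\le32/\min\{\sqrt\kappa,D\}$.
Draw $A$ as in Proposition~\ref{prop:tasks}(a). The event described there has
probability at least $3/4$ and implies that the condition number is at most
$\kappa$. The algorithm thus succeeds with probability at least $3/8$, so the
two events intersect. This gives $\varepsilon^2\ge e^{-4\delta(t+1)}/150$. Since
$4\delta\le1$ and $150e\le1/\varepsilon$, we get
$4\delta t\ge\log(1/\varepsilon)$.
\end{proof}

\section{Some Results on Gaussian Matrices}\label{sect:useful}

We first collect the standard facts that we use.

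\begin{proposition}\label{prop:gauss}
Let $G$ be a $j\times N$ standard Gaussian matrix. In (i)--(iii) assume $j\le N$.
\begin{enumerate}
\item[(i)] For fixed $b\ne0$, the ratio $\nor b^2/(b^\top(GG^\top)^{-1}b)$ has
law $\chi^2_{N-j+1}$. In particular $\E(GG^\top)^{-1}=I/(N-j-1)$ if $N\ge j+2$
\citep[Theorem~3.2.12]{muirhead}.
\item[(ii)] For $u\ge0$, each of the events $\nor G>\sqrt N+\sqrt j+u$ and
$\sigma_{\min}(G)<\sqrt N-\sqrt j-u$ has probability at most $e^{-u^2/2}$
\citep[Theorem~II.13]{ds}.
\item[(iii)] If $N-j\ge4$ and $u\ge1$, then
$\nor{G^\dag}\ge ue\sqrt N/(N-j+1)$ with probability at most $u^{-(N-j+1)}$
\citep[Proposition~10.4]{hmt}.
\item[(iv)] For a fixed matrix $\Sigma$ and $u\ge0$, we have
$\nor{\Sigma G}>(\sqrt N+u)\nor\Sigma+\nor\Sigma_F$ with probability at most
$e^{-u^2/2}$ \citep[Propositions~10.1 and~10.3]{hmt}.
\end{enumerate}
\end{proposition}

The next result bounds the progress made in a round, whatever the size of its
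batch. The independence of the Schur complement is the observation of
\citet{braverman}. For conjugate gradients, the law of the residuals on Wishart
matrices is known \citep{paquette}. Here we control the residual for arbitrary
adaptive batches.

\begin{proposition}[Progress per round]\label{prop:rounds}
Let $W=GG^\top$ with $G$ a $D\times N$ standard Gaussian matrix, and fix
$b\ne0$. Consider a randomized algorithm using at most $q\le\min\{D,N\}-5$
products with $W$ in $t\ge0$ rounds. Let $V$ be the span of its queries and
\[
\Gamma=\sup_{v\in V}\big(2\,b^\top v-v^\top Wv\big).
\]
\begin{enumerate}
\item[(a)] If $N\ge D$, then
$\Delta=b^\top W^{-1}b-\Gamma=\min_{v\in V}\nor{v-W^{-1}b}_W^2$ satisfies
\[
\E\frac1\Delta\le\frac{N-D+1}{\nor b^2}\Big(\frac{N-q+1}{D-q-4}\Big)^t .
\]
\item[(b)] If $N\le D$, then
\[
\E\,\Gamma\le\frac{t\,\nor b^2}{N-q-1}\Big(\frac{D-q}{N-q-1}\Big)^t .
\]
\end{enumerate}
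\end{proposition}

\begin{proof}
Conditioning on the internal randomness, we may take the algorithm to be
deterministic. We use induction on $t$, simultaneously for all $D,N,q,b$. For
$t=0$ we have $\Gamma=0$, and (a) follows from Proposition~\ref{prop:gauss}(i).

\textbf{Removing the First Round.}
Let the first batch span a space of dimension $j\le q$. If $j=0$, the claim
follows from the case $t-1$. Otherwise, by rotation invariance, assume that this
space is spanned by the first $j$ coordinates. Split $b=(b_1,b_2)$, the rows of
$G$ into $G_1,G_2$, and $W$ into blocks accordingly. The first round reveals
$W_{11}=G_1G_1^\top$ and $W_{21}=G_2G_1^\top$. Put
\[
S=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad b'=b_2-W_{21}W_{11}^{-1}b_1,\qquad
\Gamma_1=b_1^\top W_{11}^{-1}b_1 .
\]
Let $\Pi$ be the projection on the row space of $G_1$. Then
$S=G_2(I-\Pi)G_2^\top$, while $W_{21}$ depends on $G_2$ only through $G_2\Pi$.
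So $S$ is independent of $(W_{11},W_{21})$, and it has the law of $W$ with
$(D,N)$ replaced by $(D-j,N-j)$.

Given the first answers, a later product $W(v_1,v_2)$ is determined by $Sv_2$.
The remaining rounds thus form an algorithm for $S$ with at most $q-j$ products
in $t-1$ rounds. If $V'$ is the span of its queries, then $V=\R^j\times V'$.
Completing the square gives
\[
\max_{v_1}\big(2\,b^\top v-v^\top Wv\big)=\Gamma_1+2\,b'^\top v_2-v_2^\top Sv_2 .
\]
Let $\Gamma',\Delta'$ be the quantities associated with $(S,b',V')$. Then
$\Gamma=\Gamma_1+\Gamma'$, and in case (a) $\Delta=\Delta'$. The reduction leaves
$D-q$, $N-q$ and $N-D$ unchanged.

\textbf{Law of the New Right-Hand Side.}
The vector $G_1^\top W_{11}^{-1}b_1$ has squared norm $\Gamma_1$ and is
independent of $G_2$. Together with Proposition~\ref{prop:gauss}(i), this gives
\begin{equation}\label{eq:step}
b'\mid G_1\sim\mathcal N(b_2,\Gamma_1I_{D-j}),\qquad
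\Gamma_1=\nor{b_1}^2/Y,\qquad Y\sim\chi^2_{N-j+1}.
\end{equation}
The size of the batch enters only through the numbers $D-j$ and $N-j$.

\textbf{Proof of (b).}
Let $\rho=(D-q)/(N-q-1)\ge1$. By~\eqref{eq:step},
\[
\E\,\Gamma_1=\frac{\nor{b_1}^2}{N-j-1}\le\frac{\nor b^2}{N-q-1},\qquad
\E\nor{b'}^2=\nor{b_2}^2+\frac{D-j}{N-j-1}\nor{b_1}^2\le\rho\nor b^2 .
\]
Apply the induction hypothesis conditionally on the first answers, noting that
$b'\ne0$ almost surely. We get
\[
\E\,\Gamma\le\frac{(1+(t-1)\rho^t)\nor b^2}{N-q-1}\le\frac{t\rho^t\nor b^2}{N-q-1}.
\]

\textbf{Proof of (a).}
By the induction hypothesis it suffices to show that
\begin{equation}\label{eq:neg}
\E\nor{b'}^{-2}\le\frac{N-q+1}{D-q-4}\,\nor b^{-2}.
\end{equation}
This is clear if $b_1=0$, so assume $b_1\ne0$. Let $\zeta$ be a Poisson variable
with mean $\theta$, and let $r>1$. Then
\[
(\theta+r-1)\,\E\frac1{r+\zeta}=\E\frac\zeta{r-1+\zeta}+\E\frac{r-1}{r+\zeta}\le1 .
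\]
Given $G_1$, the variable $\nor{b'}^2/\Gamma_1$ is noncentral chi-square. It is
a mixture of the laws $\chi^2_{D-j+2\zeta}$ with
$\theta=\nor{b_2}^2/(2\Gamma_1)$, so its reciprocal has mean
$\E(D-j-2+2\zeta)^{-1}$. Taking $r=(D-j-2)/2$ gives
\[
\E\big[\nor{b'}^{-2}\mid G_1\big]\le\frac1{\nor{b_2}^2+(D-j-4)\nor{b_1}^2/Y}.
\]
The right side is concave in $Y$. By Jensen's inequality,
\[
\E\nor{b'}^{-2}\le\Big(\nor{b_2}^2+\frac{D-j-4}{N-j+1}\nor{b_1}^2\Big)^{-1}
\le\frac{N-j+1}{D-j-4}\,\nor b^{-2}.
\]
The last ratio increases with $j$, which proves~\eqref{eq:neg}.
\end{proof}

\begin{proposition}[Two hard tasks]\label{prop:tasks}
Let $D\ge40$, $5\le p\le D/4$ and $\delta=p/D$. Fix a unit vector $b\in\R^D$,
and let $A=GG^\top/(12D)$ with $G$ a $D\times N$ standard Gaussian matrix. Let
$\hat x$ be the output of a randomized algorithm using at most $D/5$ products
with $A$ in $t$ rounds.
\begin{enumerate}
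\item[(a)] Let $N=D+p$. With probability at least $3/4$, the spectrum of $A$
lies in $[\delta^2/720,1]$ and
\[
b^\top A^{-1}b\le150/\delta,\qquad\nor{\hat x-A^{-1}b}_A^2\ge e^{-4\delta(t+1)}/\delta .
\]
\item[(b)] Let $N=D-p$ and $1/(5t)\le\delta\le1/(4t)$. Let $z$ be the projection
of $b$ on the null space of $A$. With probability at least $0.58$,
\[
\nor A\le1,\qquad b^\top A^\dag b\le150/\delta,\qquad\nor z^2\le10\delta,\qquad
\nor{\hat x-z}^2\ge c/t .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{The Spectrum.}
In both cases apply Proposition~\ref{prop:gauss} to $G$ or $G^\top$, using (ii)
with $u=\sqrt D$ and (iii) with $u=2$. Except with probability
$e^{-20}+2^{-6}<0.02$, the nonzero eigenvalues of $GG^\top$ lie in
$[p^2/(60D),12D]$. Those of $A$ then lie in $[\delta^2/720,1]$. By rotation
invariance and Proposition~\ref{prop:gauss}(i),
\[
\E\,b^\top A^\dag b=\frac{\E\tr A^\dag}D=\frac{12\min\{D,N\}}{p-1}\le\frac{15}\delta .
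\]
So $b^\top A^\dag b\le150/\delta$ except with probability $0.1$. Below we apply
Proposition~\ref{prop:rounds} with $q=\lfloor D/4\rfloor$. Passing from $W$ to
$A$ multiplies $\Gamma$ and $\Delta$ by $12D$.

\textbf{Proof of (a).}
Query $\hat x$ in one further round, so that $\hat x\in V$. The number of
products is at most $D/5+1\le D/4$, and
\[
\frac{N-q+1}{D-q-4}=1+\frac{p+5}{D-q-4}\le1+4\delta .
\]
By Proposition~\ref{prop:rounds}(a) and Markov's inequality, except with
probability $0.1$,
\[
\nor{\hat x-A^{-1}b}_A^2\ge12D\Delta\ge\frac{12D}{10(p+1)}\,e^{-4\delta(t+1)}
\ge\frac{e^{-4\delta(t+1)}}\delta .
\]
The failure probabilities add up to at most $0.22$.

\textbf{Proof of (b).}
The variable $\nor z^2$ has law $\mathrm{Beta}(p/2,(D-p)/2)$. Its mean is
$\delta$, and the mean of its reciprocal is $(D-2)/(p-2)\le5/(3\delta)$. Hence
$\delta/17\le\nor z^2\le10\delta$ except with probability $0.2$.

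We show that a good estimate of $z$ would yield more progress than
Proposition~\ref{prop:rounds} allows. Continue the algorithm by computing
$v=\varphi_t(A)\hat x$ and then querying $v$. Since $t\le1/(4\delta)\le D/20$,
the extended algorithm uses at most $D/4$ products in $2t$ rounds. We have
$N-q-1\ge2D/5$ and $(D-q)/(N-q-1)\le1+3\delta$. By
Proposition~\ref{prop:rounds}(b),
\[
12D\;\E\,\Gamma\le60\,t\,e^{3/2}\le270\,t .
\]
The space $V$ contains all multiples of $v$. So, except with probability $0.1$,
\begin{equation}\label{eq:progress}
(b^\top v)^2\le2700\,t\;v^\top Av .
\end{equation}

All the events above hold together with probability at least $0.58$. On their
intersection, put $w=\hat x-z$, so that $v=z+\varphi_t(A)w$.
By~\eqref{eq:fejer},
\[
v^\top Av\le\frac{\nor w^2}{t^2},\qquad
\nor{\varphi_t(A)b}^2\le\nor z^2+\frac{b^\top A^\dag b}{t^2}\le\frac{753}t .
\]
Using~\eqref{eq:progress},
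\[
\frac1{85t}\le\nor z^2=b^\top v-w^\top\varphi_t(A)b
\le\big(\sqrt{2700}+\sqrt{753}\big)\frac{\nor w}{\sqrt t}.
\]
Therefore $\nor w^2\ge c/t$.
\end{proof}

The last result is a moment form of the analysis of Gaussian sketches in
\citet{hmt} and \citet{frangella}.

\begin{proposition}\label{prop:sketch}
Let $s>0$ and $j\ge\max\{4,2\deff(s)\}$. Form $Z$ as in~\eqref{eq:Z} from an
$n\times2j$ standard Gaussian $\Omega$. Then
$(\E\nor{K-Z}^{j/2})^{2/j}\le C_0\,ns$ for an absolute constant $C_0$.
\end{proposition}

\begin{proof}
If $2j\ge n$, then $Z=K$ almost surely. Otherwise let $\Sigma$ be the diagonal
matrix of the eigenvalues of $L^{1/2}$ after the $j$ largest. Since
$\deff(s)\le j/2$, we have $\nor\Sigma^2\le s$ and
$\nor\Sigma_F^2\le2s\,\deff(s)\le sj$. Let $\Pi$ be the projection on the range
of $L^{1/2}\Omega$, so that $Z/n=L^{1/2}\Pi L^{1/2}$. Theorem~9.1 of \citet{hmt}
gives
\[
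\nor{K-Z}/n=\nor{(I-\Pi)L^{1/2}}^2\le\nor\Sigma^2+\nor{\Sigma\Omega_2\Omega_1^\dag}^2 .
\]
Here $\Omega_1\in\R^{j\times2j}$ and $\Omega_2\in\R^{(n-j)\times2j}$ are the
blocks of $\Omega$ in the eigenbasis of $L$. They are independent standard
Gaussian matrices. Integrating the tail bounds of
Proposition~\ref{prop:gauss}(iii) and~(iv) gives
\[
\big(\E\nor{\Omega_1^\dag}^j\big)^{1/j}\le\frac{e\sqrt{2j}}{j+1}(j+1)^{1/j}\le\frac8{\sqrt j},
\qquad\big(\E\nor{\Sigma\Omega_2}^j\big)^{1/j}\le C\sqrt{sj}.
\]
The claim follows from independence and Minkowski's inequality.
\end{proof}

\end{document}
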